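# Hidden detailed balance and its breakdown for forward-looking agents with a shared quadratic cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents with reciprocal preferences can sustain a stationary probability current when each optimizes its own future. We ask whether this current can be removed by changing the covariance of the noise, or whether foresight can produce oscillations that no choice of noise removes. We study $N$ agents who control scalar states, share a convex quadratic interaction cost with Hessian $Q$, and pay private anchoring and control costs of strengths $b_i$ and $r$. The coupled Riccati equations lead exactly to a symmetric nonlinear eigenvalue problem. If $\|Q\|\le\frac12[\min_ib_i+r/(4\tau^2)]$, where $\tau$ is the planning timescale, the feedback Nash equilibrium connected to the myopic limit obeys exact detailed balance for an explicit diffusion matrix close to the identity. Its drift is in general nonsymmetric, but its spectrum is real. The constants do not depend on $N$, and no spectral gap is assumed. We then show that some restriction on foresight is necessary. We construct a finite game in which the same branch exists for every $\tau$, passes through an exceptional point, and oscillates for all large $\tau$, so that it produces entropy for every nondegenerate noise. If the equilibrium is not required to lie on this branch, suitable games oscillate with arbitrarily high coherence at a bounded value of $\tau^2\|Q\|/r$.

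## 1 Introduction

A linear stochastic system can be irreversible for two different reasons. A nonsymmetric drift may be mismatched with the noise, in which case suitable temperatures or noise correlations restore detailed balance [2,3]. Alternatively, the drift may have nonreal eigenvalues. The system then oscillates and dissipates whatever the noise [4]. Exceptional points, at which real relaxation modes merge and begin to oscillate, are a central feature of nonreciprocal dynamics [5].

Dey [1] recently showed that foresight alone can create a current. In that work, two agents share a coordination cost and have unequal private anchors, and their feedback Nash drift acquires an asymmetry of order $\tau^5$. The noise is isotropic, and correlated noise is listed as an open extension. For two nearly myopic agents the current is of the first kind for an elementary reason: the two cross-responses have the same sign, so one temperature ratio compensates them. For $N$ agents the relaxation rates can be degenerate or densely spaced, and an arbitrarily small asymmetry could make them complex.

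Earlier work on dynamic games does not decide what happens. A shared cost gives an instantaneous potential [6], but with private control costs the full-state-feedback game need not have one [7]. Semi-explicit equilibria are known on vertex-transitive graphs [8,9]. The symmetric feedback found by Lacker and Soret [8], for different costs, is determined by the eigenvalue distribution of the graph and is the closest precedent for the reduction used here. Reversible equilibria also occur in the Dyson and Coulomb games [10], and detailed balance has been studied in a mean-field Ising game [11]. These solutions rely on symmetry among the agents, which we do not assume. The step from a factorized symmetric matrix function to a symmetrizer is taken from the theory of Virozub, Matsaev and Markus [12,13]. The new point is that the Nash equations supply such a function.

We therefore ask: *if all agents share one convex interaction cost, can foresight make them oscillate, or is their dynamics always an equilibrium dynamics driven by the wrong noise?* The answer depends on the planning timescale. Below an explicit threshold that is uniform in $N$, the branch connected to the myopic limit satisfies a hidden detailed balance (Theorem 1). At long foresight, the same branch oscillates in a suitable finite game (Theorem 2). Without the restriction to that branch, the coherence of the oscillations has no upper bound (Theorem 3).

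## 2 Shared-cost model and feedback Nash equilibrium

### 2.1 Dynamics and objectives

The joint state $x\in\mathbb R^N$ obeys

$$dx=u\,dt+(2D)^{1/2}dW,\tag{1}$$

where $W$ is a standard Wiener process and $D$ is a positive-definite diffusion matrix. Agent $i$ chooses $u_i$ to minimize

$$J_i=\mathbb E\int_0^\infty e^{-\rho t}\Big[\frac12x^TQx+\frac{b_i}2x_i^2+\frac r2u_i^2\Big]dt,\qquad\tau=\rho^{-1}.\tag{2}$$

Here $Q=Q^T\succeq0$ and $b_i,r,\rho>0$. Reciprocal coordination in [1], with preferred states at the origin, is the case $N=2$, $x^TQx=a(x_1-x_2)^2$. In all derivations we divide the costs by $r$ and so take $r=1$. Matrix norms are operator norms, and $E_i=e_ie_i^T$.

An *equilibrium* is a positive-stable matrix $B$ (all eigenvalues have positive real part) for which the rules $u_i=-(Bx)_i$ are mutual best responses from every initial state. An agent may deviate to any adapted control with $\mathbb E\int_0^\infty e^{-\rho t}(|x|^2+u_i^2)\,dt<\infty$. Equilibria are characterized by the coupled Riccati equations

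$$\rho P_i+P_iB+B^TP_i=Q+b_iE_i+B^TE_iB,\qquad e_i^TP_i=e_i^TB.\tag{3}$$

The first equation identifies $P_i$ as the Hessian of agent $i$'s cost, and the second is its first-order condition. They are sufficient because Itô's formula then shows that a deviation raises $J_i$ by $\frac12\mathbb E\int_0^\infty e^{-\rho t}(u_i+(Bx)_i)^2dt$. Since $D$ is absent from Eq. (3), the noise can be changed without changing the strategies.

### 2.2 Reduction to one matrix equation

Discounting and anchoring combine in the variables

$$A=B+\frac\rho2I,\qquad\kappa_i=\sqrt{b_i+\rho^2/4},\qquad K=\operatorname{diag}(\kappa_i),\qquad X=A-K.$$

The rest of this section requires only that $A$ be positive stable. With $\hat P_i=P_i-(\kappa_i-\rho/2)E_i$, Eq. (3) becomes

$$\hat P_iA+A^T\hat P_i=Q+X^TE_iX,\qquad e_i^T\hat P_i=e_i^TX.$$

Solve the Lyapunov equation for $\hat P_i$ and take its $i$th row. Writing $\Lambda(t)$ for the diagonal part of $Xe^{-At}$, we find that Eq. (3) is equivalent to

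$$X=S+Y,\qquad S=\int_0^\infty e^{-A^Tt}Qe^{-At}dt,\qquad Y=\int_0^\infty\Lambda(t)Xe^{-At}dt.\tag{4}$$

The shared cost produces the symmetric matrix $S\succeq0$, and all the asymmetry is in $Y$.

For $\operatorname{Re}z>0$, define agent $i$'s *self-response* $\chi_i$ and two related functions:

$$\chi_i(z)=[(z+A)^{-1}]_{ii},\qquad f_i(z)=(z+\kappa_i)\chi_i(z),\qquad g_i(z)=(z^2-\kappa_i^2)\chi_i(z).\tag{5}$$

Since $e_i^TX=e_i^T(A-\kappa_i)$,

$$f_i(z)=1-\int_0^\infty\Lambda_{ii}(t)e^{-zt}dt.\tag{6}$$

Row $i$ of $X-Y$ is therefore $e_i^TXf_i(A)=e_i^Tg_i(A)$. For any list of functions $g=(g_i)$, set

$$\mathcal S_g(A)=\sum_iE_i\,g_i(A),\qquad\mathcal Q_g(A)=\mathcal S_g(A)A+A^T\mathcal S_g(A).$$

Equation (4) says that $\mathcal S_g(A)=S$. By uniqueness for the Lyapunov equation, the full Riccati system is equivalent to

$$\mathcal Q_g(A)=Q,\tag{7}$$

with $g$ determined by $A$ through Eq. (5).

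### 2.3 A symmetric nonlinear eigenvalue problem

For a solution of Eq. (4), put

$$G(z)=\operatorname{diag}(g_i(z)),\qquad T(z)=G(z)-S.$$

Then $T(z)^T=T(z)$ for every $z$. Using Eq. (6), $S=X-Y$ and $z-K=(z-A)+X$, we obtain

$$T(z)=z-A-\int_0^\infty\Lambda(t)\big[e^{-zt}(z-A)+X(e^{-zt}-e^{-At})\big]dt.$$

The identity $e^{-At}-e^{-zt}=\int_0^te^{-z(t-s)}e^{-As}ds\,(z-A)$ now gives the exact factorization

$$T(z)=F(z)(z-A),\qquad F(z)=I-\int_0^\infty\Gamma(t)e^{-zt}dt,\tag{8}$$

$$\Gamma(t)=\Lambda(t)-\int_0^\infty\Lambda(t+s)Xe^{-As}ds.\tag{9}$$

In particular, $Av=\lambda v$ implies $G(\lambda)v=Sv$. Every mode of the nonsymmetric drift thus solves a symmetric problem, at any foresight. On a mode with a definite decay rate, the private costs act only through one scalar $g_i(\lambda)$ per agent.

## 3 Removable and irremovable entropy production

Let $\Sigma$ solve $B\Sigma+\Sigma B^T=2D$, and let $\Omega=B\Sigma-D$, which is antisymmetric. For time-even states, the stationary entropy-production rate is [2]

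$$\sigma=\operatorname{tr}(\Omega^TD^{-1}\Omega\Sigma^{-1}),\qquad\sigma=0\iff BD=DB^T.\tag{10}$$

The last condition says that $D^{-1/2}BD^{1/2}$ is symmetric. Some choice of $D$ therefore removes the current exactly when $B$ is diagonalizable with real spectrum. We call this property *hidden detailed balance*.

Nonreal eigenvalues impose a floor that holds for every $D$:

$$\sigma\ge\sum_{\lambda\in\operatorname{spec}B}\frac{(\operatorname{Im}\lambda)^2}{\operatorname{Re}\lambda}.\tag{11}$$

Spectral bounds of this type are known [4], and we include the short argument for completeness. Choose coordinates with $\Sigma=I$, so that $B=D+\Omega$. Each vector $v$ of an orthonormal Schur basis satisfies $v^*Dv=\operatorname{Re}\lambda$ and $v^*\Omega v=i\operatorname{Im}\lambda$ for the corresponding eigenvalue. The Cauchy–Schwarz inequality gives $|v^*\Omega v|^2\le(v^*Dv)(v^*\Omega^TD^{-1}\Omega v)$. Dividing by $v^*Dv$ and summing over the basis gives Eq. (11).

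## 4 Short foresight: hidden detailed balance

We now construct a noise that removes the current, under the assumption

$$\varepsilon\equiv\frac{\|Q\|}{\min_ib_i+r/(4\tau^2)}\le\frac12.\tag{12}$$

This holds for all anchors if $\tau^2\|Q\|/r\le1/8$, and for all $\tau$ if $\min_ib_i\ge2\|Q\|$.

### 4.1 The myopic branch

Choose the time unit so that $\min_i\kappa_i=1$, which makes $\|Q\|=\varepsilon$. Consider the closed convex set of real matrices

$$\mathcal B=\{X:\ \|X\|\le\tfrac25,\ \ X+X^T\succeq-\tfrac15I\}.$$

For $X\in\mathcal B$ we have $\|e^{-At}\|\le e^{-\mu t}$ with $\mu=9/10$, and $\|\Lambda(t)\|\le\|X\|e^{-\mu t}$. Hence

$$\|S\|\le\tfrac59\varepsilon\le\tfrac5{18},\qquad\|Y\|\le\tfrac59\|X\|^2\le\tfrac29\|X\|\le\tfrac4{45}.\tag{13}$$

Because $S\succeq0$, the map $X\mapsto S+Y$ sends $\mathcal B$ into its interior. Duhamel's formula gives $\|e^{-At}-e^{-A't}\|\le te^{-\mu t}\|X-X'\|$. The Lipschitz constant of the map is therefore at most

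$$\int_0^\infty\Big[2\varepsilon t+2\cdot\tfrac25\big(1+\tfrac25t\big)\Big]e^{-2\mu t}dt\le\frac{23}{27}.$$

Equation (4) thus has exactly one solution in $\mathcal B$. It is analytic in $\tau$ by the implicit function theorem, and Eq. (13) gives $\|X\|\le5\varepsilon/7$.

In the original units this solution has $B=O(\tau)$ as $\tau\to0$. Any family of solutions with that behavior eventually lies in $\mathcal B$, so for two agents it is the branch followed in [1]. We call this family, together with its analytic continuation in $\tau$, the *myopic branch*.

### 4.2 The noise that restores detailed balance

By Eq. (9),

$$\|\Gamma(t)\|\le\tfrac{11}9\|X\|e^{-\mu t}\le\varepsilon e^{-\mu t}.$$

The sum of convolution powers $\Psi=\sum_{n\ge1}\Gamma^{*n}$ therefore converges, with $\|\Psi(t)\|\le\varepsilon e^{-(\mu-\varepsilon)t}$. It follows that

$$F(z)^{-1}=I+\int_0^\infty\Psi(t)e^{-zt}dt$$

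is analytic in the right half-plane. Take a contour in that half-plane enclosing the spectrum of $A$. Since $T^{-1}=(z-A)^{-1}F^{-1}$,

$$D_*\equiv\frac1{2\pi i}\oint T(z)^{-1}dz=I+\int_0^\infty e^{-At}\Psi(t)\,dt,\qquad AD_*=\frac1{2\pi i}\oint z\,T(z)^{-1}dz.\tag{14}$$

Both contour integrals are symmetric because $T$ is. The time integral shows that $D_*$ is real and that

$$\|D_*-I\|\le\frac{\varepsilon}{2\mu-\varepsilon}\le\varepsilon.$$

Thus $D_*\succ0$ and $AD_*=D_*A^T$, and the same relation holds for $B$.

It remains to check that $B$ is positive stable. Every eigenvalue $\lambda$ of $A$ is now real and at least $\mu$, so Eq. (6) gives $f_i(\lambda)\ge7/9$. A real eigenvector $v$ satisfies

$$\sum_i(\lambda-\kappa_i)f_i(\lambda)v_i^2=v^TSv\ge0.$$

Hence $\lambda\ge\min_i\kappa_i>\rho/2$. This completes the proof of the following result.

**Theorem 1.** *For any $N$, any $Q\succeq0$ and any $b_i,r,\tau>0$ satisfying Eq. (12), the myopic branch exists and is an equilibrium. The diffusion matrix $D_*$ of Eq. (14) satisfies*

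$$BD_*=D_*B^T,\qquad\|D_*-I\|\le\varepsilon.$$

*The Nash dynamics with noise $D_*$ therefore has zero entropy production. The drift $B$ has real spectrum and an eigenvector basis with condition number at most $\sqrt{(1+\varepsilon)/(1-\varepsilon)}$.*

### 4.3 Why an instantaneous potential is not enough

Small asymmetry alone does not explain Theorem 1. To see this, let the agents have state-cost Hessians $\tilde Q_i$ with a common potential, meaning $e_i^T\tilde Q_i=e_i^TU$ for a symmetric $U$. Iterating the Riccati equations as in [1] gives

$$P_i=\tau\tilde Q_i-\tau^3(\tilde Q_iU+U\tilde Q_i-UE_iU)+O(\tau^5).$$

For the costs (2), this yields

$$B_{ij}-B_{ji}=Q_{ij}(Q_{ii}-Q_{jj})\tau^3+O(\tau^5).$$

The drift is generically nonsymmetric, so isotropic noise does sustain a current.

Now take three agents who share the cost $\frac a2\sum_{i<j}(x_i-x_j)^2$ and have equal anchors. Give agent $i$ the extra cost $\frac{a'}2x_{i+1}^2$, with cyclic indices and $a,a'>0$. This is the direct stake considered in [1], and it leaves $U$ unchanged. By local uniqueness the short-foresight drift is circulant, and the expansion gives $B_{12}-B_{21}=aa'\tau^3+O(\tau^5)$. Two eigenvalues therefore have imaginary parts

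$$\pm\tfrac{\sqrt3}2aa'\tau^3+O(\tau^5).$$

An asymmetry of the same order thus causes oscillations at arbitrarily short foresight once the interaction cost is not shared.

## 5 Long foresight: emergent oscillations

We return to the costs (2). A mode $Av=\lambda v$ must satisfy $\sum_i|v_i|^2\operatorname{Im}g_i(\lambda)=0$, since $v^*Sv$ is real. Near the real axis, this suggests that oscillation needs an agent whose $g_i$ decreases, coupled to one whose $g_i$ increases. We now build such agents.

### 5.1 Populations of identical copies

Take several species with $M$ agents each, with anchors depending only on the species. Let $\Pi_j$ be mutually orthogonal projections on $\mathbb R^M$ that sum to the identity and have constant diagonals. Consider

$$A=\sum_jA^{(j)}\otimes\Pi_j,\qquad Q=\sum_jQ^{(j)}\otimes\Pi_j.$$

All agents of species $i$ then have the same function $g_i$, and Eq. (7) is equivalent to

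$$\mathcal Q_g(A^{(j)})=Q^{(j)}\ \text{ for all }j,\qquad g_i(z)=(z^2-\kappa_i^2)\sum_j\frac{\operatorname{rank}\Pi_j}M\,[(z+A^{(j)})^{-1}]_{ii}.\tag{15}$$

We always take $\Pi_1=\mathbf 1\mathbf 1^T/M$, so that $A^{(1)}$ governs the species means. The means use the functions $g_i$ but contribute only $O(1/M)$ to them.

If a species is absent from $Q^{(j)}$, we give it the decoupled diagonal entry $\kappa_i$ in $A^{(j)}$. Its equations in that block then hold automatically, because $g_i(\kappa_i)=0$.

### 5.2 A negative spectral weight

Let all $\kappa_i$ equal $\kappa$. Suppose a fraction $\delta$ of the population modes carries no interaction cost, while the remaining modes carry the three-species cost

$$x^TQ_0x=\nu^2x_1^2+y_2^2+9y_3^2+122\,\alpha\,y_2y_3,\qquad y_2=x_2-4\alpha x_1,\quad y_3=x_3+2\alpha^2x_1.\tag{16}$$

This form is positive definite for $\nu>0$ and small $\alpha$. Write the corresponding block as $A_0=V\operatorname{diag}(\lambda_k)V^{-1}$ with $V_{kk}=1$. The *weight* of species $i$ in mode $k$ is $\pi_{ik}=V_{ik}(V^{-1})_{ki}$. Equation (15) becomes

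$$\mathcal Q_g(A_0)=Q_0,\qquad g_i(z)=\delta(z-\kappa)+(1-\delta)\sum_{k=1}^3\pi_{ik}\frac{z^2-\kappa^2}{z+\lambda_k}.\tag{17}$$

We call a solution *regular* if the Jacobian of this equation with respect to $A_0$, including the dependence through $g$, is invertible. Put $R=\sqrt{\kappa^2+\nu^2}$.

**Lemma.** *There are $\delta_0,C_0>0$ such that, for $|\alpha|,|\delta|\le\delta_0$, $0\le\kappa\le10$ and $0<\nu\le\frac12$, Eq. (17) has a regular solution that is analytic in the parameters and has distinct real eigenvalues $\lambda_k>\kappa$. As $(\alpha,\delta)\to0$, uniformly in $\kappa$ and $\nu$,*

$$V\to I,\qquad\lambda_1/R\to1,\qquad\lambda_2\to\sqrt{\kappa^2+1},\qquad\lambda_3\to\sqrt{\kappa^2+9}.$$

*Moreover, there is a continuous function $w(\alpha,\delta)$ with*

$$|\pi_{31}+w|\le C_0(|\alpha|+|\delta|)R,\qquad|w|\le C_0\alpha^2,\qquad w(\alpha,0)=8\alpha^4+O(\alpha^5).\tag{18}$$

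The proof is in Appendix A. A symmetric drift has only nonnegative weights. Equation (18) shows that the Nash drift can give species 3 a negative weight in the slowest mode.

### 5.3 An exceptional point on the myopic branch

*A negative slope.* Throughout this subsection, $0\le\kappa\le10$ and $\kappa\le z\le\kappa+\frac12$. Differentiating Eq. (17) gives

$$g_3'(z)=\delta+(1-\delta)\sum_k\pi_{3k}s_k,\qquad s_k=1-\frac{\lambda_k^2-\kappa^2}{(z+\lambda_k)^2}=\frac{z^2+2z\lambda_k+\kappa^2}{(z+\lambda_k)^2}\in[0,1].\tag{19}$$

Both $s_2$ and $s_3$ lie between fixed positive multiples of $z$, while $\pi_{32}\to0$ and $\pi_{33}\to1$ as $(\alpha,\delta)\to0$. After decreasing $\delta_0$, the terms $k=2,3$ of $g_3'$ therefore sum to a number in $[2cz,Cz]$, with absolute constants $0<c<1<C$. Decrease $\delta_0$ further so that $2C_0\delta_0\le c$. Then $|\pi_{31}+w|\le cR\le cz+\nu$.

Fix $\alpha>0$ with $w(\alpha,0)>0$ and $C_0\alpha^2<\delta_0$. The continuous function

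$$\eta(\delta)=(1-\delta)w(\alpha,\delta)-\delta$$

is positive at $0$ and negative at $\delta_0$. Let $\delta$ increase through dyadic rationals toward its first zero, so that $\eta\to0^+$ while $\delta$ stays away from $0$. Set $\nu=\eta^{7/4}$. Equation (19) gives, for all $\kappa$ and $z$ in the stated range,

$$g_3'(z)\ge cz-\eta-\nu\ge cz-2\eta.\tag{20}$$

At $\kappa=0$, the eigenvalue $\lambda_1$ is of exact order $\nu$, and $(1-\delta)\pi_{31}=-\delta-\eta+O(\nu)$. At $z_*=\eta/(2C)$ we have $s_1=1-O(\eta^{3/2})$. Hence, at $\kappa=0$ and for small $\eta$,

$$g_3'(z_*)\le-\frac\eta2+O(\eta^{3/2})<0,\qquad g_3(z_*)=\delta\lambda_1(1+o(1))+O(\eta^2).\tag{21}$$

The number $p=2z_*g_3(z_*)|_{\kappa=0}$ is thus positive and of exact order $\eta^{11/4}$. We fix $\delta$, and with it $\eta$ and $\nu$, so that $g_3'(z_*)<0$ at $\kappa=0$, $z_*<\frac12$, and

$$128\eta^3/c^2<p<c/8-\eta.\tag{22}$$

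*Continuation of the means.* Add a fourth species with $g_4(z)=z-\kappa$. With $g_3$ and $g_4$ regarded as given, consider the equation for a $2\times2$ block $Z$ acting on species 3 and 4:

$$\mathcal Q_g(Z)=Q_1\equiv\begin{pmatrix}p&\xi\\\xi&2z_*^2\end{pmatrix}.\tag{23}$$

For $\xi=0$ it is solved by $Z=\operatorname{diag}(z_3,z_4)$, where

$$2z_3g_3(z_3)=p,\qquad z_4(z_4-\kappa)=z_*^2.$$

Both equations have a root in $(\kappa,\kappa+\frac12)$. For the first, use $g_3(\kappa)=0$ and $g_3(\kappa+\frac12)\ge c/8-\eta$, which follows from Eq. (20).

To exclude a fold as $\kappa$ varies, let $z_3$ be any such root and take $z'\in[\kappa,\kappa+\frac12]$. Let $m$ be the average of $g_3'$ between $z_3$ and $z'$. We claim that

$$g_3(z_3)+\zeta m>0\qquad\text{for }0\le\zeta\le2(z_3+z').\tag{24}$$

This is clear if $m\ge0$. If $m<0$, Eq. (20) gives $m\ge-2\eta$ and $z_3+z'<4\eta/c$. Then $\zeta|m|\le16\eta^2/c$, whereas Eq. (22) gives $g_3(z_3)=p/(2z_3)>pc/(8\eta)>16\eta^2/c$. This proves the claim.

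Taking $z'=\zeta=z_3$ shows that $zg_3(z)$ has positive derivative at every root. The root $z_3$ is therefore unique, simple and analytic in $\kappa$, as is $z_4$.

From now on take $z'=z_4$. The linearized diagonal equations in Eq. (23) do not involve $Z_{34}$ or $Z_{43}$. The linearized off-diagonal equations are

$$\begin{aligned}[g_3(z_3)+(z_3+z_4)m]\,Z_{34}+(z_4-\kappa)Z_{43}&=\xi,\\ g_3(z_3)\,Z_{34}+(z_3+2z_4-\kappa)Z_{43}&=\xi.\end{aligned}$$

Their determinant is $(z_3+z_4)\Delta$, where

$$\Delta=g_3(z_3)+(z_3+2z_4-\kappa)m>0$$

by Eq. (24). The implicit function theorem solves Eq. (23) for small $\xi$, uniformly in $\kappa\in[0,10]$ and with invertible Jacobian:

$$Z=\begin{pmatrix}z_3&\xi/\Delta\\m\xi/\Delta&z_4\end{pmatrix}+O(\xi^2).$$

At $\kappa=0$ we have $z_3=z_4=z_*$ and $m=g_3'(z_*)<0$. The discriminant of $Z$ there is $4m\xi^2/\Delta^2+O(\xi^3)$. We can therefore fix $\xi>0$ so that $Q_1\succ0$ and the following hold:

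- at $\kappa=0$, the eigenvalues of $Z$ are nonreal;
- for all $\kappa\in[0,10]$, their real parts exceed $\kappa$, and $Z_{34}\ne0$.

*A finite population.* Let $M$ be a large power of two, so that $\delta M$ is an integer. Split the columns of the Sylvester–Hadamard matrix into groups of sizes $(1-\delta)M$, $1$ and $\delta M-1$, with the all-ones column as the single one. The projections $\Pi_0,\Pi_1,\Pi_2$ onto their spans have constant diagonals. For $N=4M$ agents, set

$$\begin{aligned}Q&=(Q_0\oplus0)\otimes\Pi_0+(0_2\oplus Q_1)\otimes\Pi_1,\\ A&=(A_0\oplus\kappa)\otimes\Pi_0+(\kappa I_2\oplus Z)\otimes\Pi_1+\kappa I_4\otimes\Pi_2.\end{aligned}$$

The cost $Q\succeq0$ does not depend on $\kappa$. For $\kappa>0$, the exact equations (15) are Eqs. (17) and (23), except that $g_3$ and $g_4$ each acquire the term

$$\frac1M\Big\{(z^2-\kappa^2)[(z+Z)^{-1}]_{ii}-(z-\kappa)\Big\}.$$

These equations remain analytic at $\kappa=0$, because $A_0$ and $Z$ are positive stable there. At $1/M=0$, their Jacobian in $(A_0,Z)$ is block triangular with invertible diagonal blocks. For large finite $M$ they consequently have an analytic solution on $[0,10]$, uniformly close to the one already constructed. It retains the listed properties of $Z$ and the inequalities $\lambda_k>\kappa$.

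*Identification of the branch.* With $\delta_0$ and $\xi$ small and $M$ large, we have $\|Q\|\le10$, and $\|A-\kappa I\|<1$ for $\kappa$ near $10$. There Eq. (12) holds and $X/\kappa\in\mathcal B$. The solution therefore coincides with that of Sec. 4.1, which continues it to all $\kappa\ge10$.

Finally, choose a common anchor $b>0$ so small that $Z$ has nonreal eigenvalues for $0\le\kappa\le2\sqrt b$. As $\tau$ increases from $0$ to $\infty$, the parameter $\kappa=\sqrt{b+\rho^2/4}$ decreases from $\infty$ to $\sqrt b$. The matrix $B=A-\frac\rho2I$ is positive stable throughout, since $\kappa>\rho/2$.

The discriminant of $Z$ is nonnegative at $\kappa=10$ by Theorem 1, so it vanishes at some finite $\tau$. Since $Z_{34}\ne0$, the block is not diagonalizable there. Together with Eq. (11), this proves the following.

**Theorem 2.** *There are a finite $N$, a matrix $Q\succeq0$ and a common anchoring strength $b>0$ for which the myopic branch continues analytically, through equilibria, to every $\tau>0$. Its drift is nondiagonalizable at some finite $\tau$ and has nonreal eigenvalues for all sufficiently large $\tau$. In particular,*

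$$\liminf_{\tau\to\infty}\ \inf_{D\succ0}\ \sigma>0.$$

### 5.4 Arbitrarily coherent oscillations

The oscillation just constructed is strongly damped. With unequal anchors and no restriction on the branch, the negative weight has a much larger effect.

In the Lemma, take $\delta=0$, fix $\alpha$ with $w>0$, and set $\nu=\kappa$. At $z=\kappa$ we have $s_1=2\kappa/(\kappa+\lambda_1)\ge\frac12$, so Eqs. (18) and (19) give $g_3'(\kappa)\le-w/2+O(\kappa)$. Fix $\kappa>0$ so small that

$$m_0\equiv-g_3'(\kappa)=-2\kappa\chi_3(\kappa)>0,$$

and put $\rho=2\kappa$. These choices are made once and for all.

Given $\omega>0$, take four species with anchors $b_i=\gamma\rho\beta_i$, where $\gamma>0$ is small and

$$\beta_1=\beta_2=\beta_4=\tfrac12,\qquad\beta_3=1+4\omega^2.$$

Use only the projections $\Pi_1$ and $\Pi_0=I-\Pi_1$, with blocks

$$A^{(0)}=A_0\oplus\kappa_4,\qquad A^{(1)}=\operatorname{diag}(\kappa_1,\kappa_2)\oplus Z,\qquad Z=\kappa I+\gamma\begin{pmatrix}1&-\omega/\zeta\\\omega\zeta&1\end{pmatrix}.$$

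Changing $\zeta>0$ conjugates $Z$ by a diagonal matrix, so the functions $g_i$ of Eq. (15) do not depend on $\zeta$. By regularity, $\mathcal Q_g(A_0)=Q_0$ has a solution close to that of the Lemma when $\gamma$ and $1/M$ are small. Moreover,

$$g_i(\kappa+\gamma s)=\gamma\,[\rho(s-\beta_i)+\gamma s^2]\,\chi_i(\kappa+\gamma s).$$

As $(\gamma,1/M)\to0$, we have $\rho\chi_3\to-m_0$ and $\rho\chi_4\to1$, uniformly for bounded complex $s$. Thus

$$\frac1\gamma\mathcal S_g(Z)\longrightarrow\begin{pmatrix}4m_0\omega^2&m_0\omega/\zeta\\\omega\zeta&1/2\end{pmatrix}.$$

Before the limit, the off-diagonal entries are already exactly proportional to $1/\zeta$ and $\zeta$, and they are positive for small $\gamma$ and $1/M$. A value of $\zeta$ tending to $\sqrt{m_0}$ therefore makes $\mathcal S_g(Z)$ exactly symmetric. The limiting matrix is then positive definite, with determinant $m_0\omega^2$.

Hence $Q_1\equiv\mathcal Q_g(Z)=\rho\,\mathcal S_g(Z)+O(\gamma^2)$ is symmetric and positive definite. With

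$$Q=(Q_0\oplus0)\otimes\Pi_0+(0_2\oplus Q_1)\otimes\Pi_1,$$

all the equations (15) hold, and $\|Q\|\le10$. The eigenvalues of $B$ are $\lambda_k-\kappa$, the numbers $\kappa_i-\kappa$ for $i=1,2,4$, and $\gamma(1\pm i\omega)$. All have positive real part. Taking $\theta_*^2=10/\rho^2$, we obtain the last result.

**Theorem 3.** *There is a constant $\theta_*<\infty$ with the following property. For every $\omega>0$, some finite game of the form (2) with $\tau^2\|Q\|/r\le\theta_*^2$ has an equilibrium whose drift has eigenvalues $\gamma(1\pm i\omega)$ for some $\gamma>0$. In this equilibrium, $\sigma\ge2\gamma\omega^2$ for every $D\succ0$.*

This equilibrium is not claimed to lie on the myopic branch.

## 6 Discussion and conclusions

A shared interaction cost constrains the Nash dynamics much more than an instantaneous potential does. Under condition (12), the drift on the myopic branch is the gradient flow of the energy $\frac12x^TD_*^{-1}Bx$ with mobility $D_*$. Foresight changes the mobility while leaving the noise unchanged. In this regime the current found in [1], and its many-agent counterpart, comes entirely from the resulting violation of the fluctuation–dissipation relation.

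At long foresight the symmetric eigenvalue problem survives, but positivity can fail. The reactions of the other agents can give one agent a negative weight in a slow mode, and this can reverse the slope of its function $g_i$. In both constructions, the means of two species then respond to each other with opposite signs. That is the conformist–contrarian structure which [1] obtains from opposed preferences. Here it arises among agents who all pay the same convex interaction cost.

Several questions remain open. The constant $1/2$ in Eq. (12) is not claimed to be optimal, and Theorem 2 shows only that it cannot be replaced by an arbitrarily large one. The oscillating examples use a hierarchy of small parameters and a large population whose size we have not estimated. They do not determine the smallest number of agents that can oscillate, or how common oscillation is. We have also not established global uniqueness of the equilibrium. Finally, the reduction uses scalar individual states and quadratic costs.

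## Appendix A: Proof of the three-species lemma

*Equations in the eigenbasis.* Let $v_k$ be the columns of $V$. Since $\mathcal S_g(A_0)v_k=G(\lambda_k)v_k$, Eq. (17) is equivalent to the nine equations

$$(\lambda_k+\lambda_l)\,v_l^TG(\lambda_k)v_k=v_l^TQ_0v_k,\tag{25}$$

which we label $(l,k)$. They degenerate as $R\to0$, so we rescale them.

Write $Q_0=\nu^2E_1+Q_*$. For small $\alpha$, the matrix $Q_*$ is positive semidefinite and annihilates $n=(1,4\alpha,-2\alpha^2)^T$. Substitute

$$\kappa=R\cos\phi,\qquad\nu=R\sin\phi,\qquad\lambda_1=R\ell,\qquad v_1=n+Rh,\qquad h=(0,h_2,h_3)^T.$$

Then

$$g_i(\lambda_1)=R(\ell-\cos\phi)\Big[\delta+(1-\delta)(\ell+\cos\phi)\Big(\frac{\pi_{i1}}{2\ell}+R\sum_{k=2,3}\frac{\pi_{ik}}{R\ell+\lambda_k}\Big)\Big],\tag{26}$$

$$Q_0v_1=R(R\sin^2\!\phi\;e_1+Q_*h),\qquad v_1^TQ_0v_1=R^2(\sin^2\!\phi+h^TQ_*h).$$

Divide equation $(1,1)$ by $R^2$, and equations $(2,1)$ and $(3,1)$ by $R$. The resulting system is analytic, including at $R=0$, in the parameters and in the nine unknowns

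$$\ell,\ \lambda_2,\ \lambda_3,\ h_2,\ h_3,\ V_{12},\ V_{13},\ V_{23},\ V_{32}.$$

We let $(R,\phi)$ range over the compact set given by $R\ge0$, $0\le\phi\le\pi/2$, $\kappa\le10$ and $\nu\le\frac12$.

*Existence and regularity.* Put $(q_1,q_2,q_3)=(\nu^2,1,9)$. At $\alpha=\delta=0$, a solution is $V=I$, $h=0$, $\ell=1$, $\lambda_k^2=\kappa^2+q_k$.

The weights $\pi_{ik}$ have no first-order variation at $V=I$. Up to terms quadratic in the off-diagonal unknowns, the diagonal equations are therefore $\ell^2=1$ and $\lambda_k^2=\kappa^2+q_k$ for $k=2,3$. Their roots are simple.

Before rescaling, the linearization of the off-diagonal equation $(l,k)$ is

$$(\lambda_k-\lambda_l)\Big[(\lambda_k+\lambda_l)V_{lk}-\frac{q_k}{2\lambda_k}V_{kl}\Big]=(Q_0)_{kl}.\tag{27}$$

Up to sign, the pair $(l,k)$, $(k,l)$ has determinant

$$(\lambda_k-\lambda_l)^2\Big[(\lambda_k+\lambda_l)^2-\frac{q_kq_l}{4\lambda_k\lambda_l}\Big].$$

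This is bounded away from zero, because $q_k\le\lambda_k^2$ and the eigenvalues are uniformly separated. For pairs containing the index 1, dividing one equation by $R$ and using $h_l$ in place of $V_{l1}$ leaves the determinant unchanged. By continuity, the bound also holds at $R=0$.

The implicit function theorem now gives an analytic solution for small $(\alpha,\delta)$, uniformly on the compact set, with the stated limits. For $R>0$, the unknowns are local coordinates for $A_0$, and the equations are nonzero multiples of the entries of $V^T(\mathcal Q_g(A_0)-Q_0)V$. The solution is therefore regular.

The inequalities $\lambda_2,\lambda_3>\kappa$ hold by continuity. By Eq. (26), the rescaled equation $(1,1)$ says that $\ell-\cos\phi$, multiplied by a factor close to $1+\cos\phi$, equals $\sin^2\phi+h^TQ_*h$. This is positive when $\nu>0$, so $\lambda_1>\kappa$.

*The weight at $R=0$.* When $R=0$, the six equations with $k=2,3$ involve only $\lambda_2,\lambda_3,V_{12},V_{13},V_{23},V_{32}$. They do not contain $\phi$, and their Jacobian is invertible by the same linearization. Hence $V$ is independent of $\phi$ at $R=0$, and we define $w=-\pi_{31}|_{R=0}$.

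Since $V_{31}=-2\alpha^2$ there, $|w|\le C_0\alpha^2$. The analytic function $\partial_R\pi_{31}$ vanishes identically at $\alpha=\delta=0$, so it is uniformly $O(|\alpha|+|\delta|)$. Integrating in $R$ gives the first bound in Eq. (18).

Finally, set $\delta=R=0$. Then $(\lambda_1,\lambda_2,\lambda_3)=(0,1,3)+O(\alpha)$, and $(Q_0)_{23}=61\alpha$. Equation (27) gives, to first order,

$$V_{23}-8V_{32}=61\alpha,\qquad8V_{23}-3V_{32}=61\alpha,$$

so $V_{23}=5\alpha+O(\alpha^2)$. Equations $(1,2)$ and $(1,3)$ read $n^TG(\lambda_k)v_k=0$, where

$$G(\lambda_2)=\operatorname{diag}(1,\tfrac12,\tfrac14)+O(\alpha),\qquad G(\lambda_3)=\operatorname{diag}(3,\tfrac94,\tfrac32)+O(\alpha).$$

The first gives $V_{12}=-2\alpha+O(\alpha^2)$. The second gives $3V_{13}+45\alpha^2-3\alpha^2=O(\alpha^3)$, so $V_{13}=-14\alpha^2+O(\alpha^3)$. Therefore

$$(V^{-1})_{13}=\frac{V_{12}V_{23}-V_{13}}{\det V}=4\alpha^2+O(\alpha^3),\qquad\pi_{31}=-2\alpha^2(V^{-1})_{13}=-8\alpha^4+O(\alpha^5).$$

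This is the last statement in Eq. (18). ∎
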